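# Without independence of centers and radii, the maximal sample variance over interval data is easy on average up to tails exp(−√t), and subset-sum hard beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rada, Černý and Sokol proved that the NP-hard problem of maximizing the sample variance over $n$ intervals takes almost linear average time if the centers have a bounded density and the radii have a moment of order above one and are independent of the centers. We ask what the problem costs, for the best algorithm, when each radius may depend arbitrarily on its center. Let $G$ bound the tail of the radii and let $\kappa_n$ be the least $k$ with $nG(k^2)\le k$. We give an exact algorithm with average time $O(n\log n)+ne^{O(\kappa_n)}$. Assuming that random subset sum of constant density is exponentially hard, we prove matching lower bounds, each for one fixed distribution with uniform centers. Polynomial average time is then guaranteed if and only if $G(t)\le e^{-\Omega(\sqrt t)}$, so finiteness of all moments does not suffice. For tails $t^{-d}$ with $d>1$, the optimal average time is $\exp(\Theta(n^{1/(2d+1)}))$. The optimal time with high probability has the same exponent up to $d=5/2$, and the smaller exponent $1/(4d-4)$ afterwards.

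## 1. Introduction and motivation

### 1.1. Problem formulation

Given centers $c_i$ and radii $r_i\ge0$, we want to compute

$$\overline V:=\max\{V(x): |x_i-c_i|\le r_i,\ i=1,\dots,n\},$$

where $V(x):=\frac1n\sum_i(x_i-\mu[x])^2$ and $\mu[x]:=\frac1n\sum_ix_i$.

The problem is NP-hard. The FGKLA algorithm of Ferson et al. [7] is exponential only in $\omega$, the largest number of *narrowed intervals* $[c_i-r_i/n,\,c_i+r_i/n]$ with a common point. Rada, Černý and Sokol [12] showed that it runs in average time $O(n^{1+\epsilon})$ on i.i.d. intervals, provided that centers have a bounded density, radii have a moment of order above one, and the two are independent.

They also examined what happens to this algorithm without independence. With $d$ finite moments their estimates allow $\omega$ of order $n^{1/(d+1)}$, and they give an example where $\omega$ is nearly $\sqrt n$. This leaves two possibilities: dependence may only defeat one algorithm, or it may make the problem itself hard. We show that both effects occur, and we measure each.

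### 1.2. Summary of results

Suppose that centers have a bounded density and $\Pr[r_i>t]\le G(t)$ for $t\ge1$. Put

$$\kappa_n:=\min\{k\in\{1,2,\dots\}: nG(k^2)\le k\}.$$

**A faster algorithm.** Under arbitrary dependence, $\overline V$ can be computed in average time $O(n\log n)+ne^{O(\kappa_n)}$. The algorithm needs no knowledge of the distribution. For $G(t)=\exp(-t^\alpha)$ we have $\kappa_n\asymp(\log n)^{1/(2\alpha)}$, so the time is almost linear for $\alpha>1/2$ and polynomial for $\alpha=1/2$.

**Matching lower bounds.** Under a hypothesis on random subset sum (Hypothesis 3.3), no algorithm achieves polynomial time for $\alpha<1/2$. For $G(t)=t^{-d}$, the logarithm of the computing time has the following order.

| | FGKLA bound from [12] | Optimal on average | Optimal with high probability |
|---|---|---|---|
| $1<d\le5/2$ | $n^{1/(d+1)}$ | $n^{1/(2d+1)}$ | $n^{1/(2d+1)}$ |
| $d\ge5/2$ | $n^{1/(d+1)}$ | $n^{1/(2d+1)}$ | $n^{1/(4d-4)}$ |

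The reason for the transition is that the mean of a maximizer is random. For $d>5/2$, the hardest clusters of wide intervals are too scarce to catch it in a typical sample, but they still dominate the average time.

### 1.3. Motivation from statistics

The number $\overline V$ is the sharp upper bound on the variance of data known only up to intervals. The width of such an interval often depends on its position. Instruments have relative errors, and income brackets widen with income. A bound on the tail of the widths is therefore easier to justify than independence, and our results say what such a bound alone guarantees.

### 1.4. Related work

Dantsin et al. [6] compute $\overline V$ efficiently when $|c_i-c_j|\ge|r_i-r_j|/n$ for all $i,j$. Aló, Beheshti and Xiang [1] cover this case together with that of bounded $\omega$. These are worst-case results for restricted instances. For dependent random data we know of no bounds beyond those of [12], and of no lower bound valid for all algorithms.

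Our pivot (Section 2) is an analogue of the break item of a knapsack instance. Counting subsets of small total loss is an idea from the probabilistic analysis of knapsack cores, see Goldberg and Marchetti-Spaccamela [8] and Beier and Vöcking [3]. The polynomial bounds of [2] need profits that remain random once the weights are known, which fails in our model. The new ingredient of our algorithm is Lemma 2.3, which gives each scale of radii its own budget.

When all centers coincide, the problem is number partitioning. Vafa and Vaikuntanathan [14] derived average-case hardness of that problem from lattice assumptions. Our setting differs in that the centers are spread uniformly and one distribution must serve for all $n$.

## 2. A pruned FGKLA algorithm

Since $V$ is convex, its maximum is attained at a *vertex* $x_i=c_i+s_ir_i$, $s_i\in\{\pm1\}$. Signs matter only where $r_i>0$, and all index sets below consist of such indices. We write $u^+:=\max(u,0)$ and $\operatorname{sgn}0:=1$. The *disorder* of $s$ on an index set $I$ is

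$$\operatorname{dis}_I(s):=n\cdot\min_{\theta\in\mathbb R}\sum_{i\in I}\bigl(s_i(\theta-c_i)\bigr)^+ .$$

It vanishes when a threshold separates the minus signs from the plus signs. If $I\neq\emptyset$, the minimum is attained at some $c_i$ with $i\in I$.

The *pivot* $\hat\theta$ is the minimizer of the strictly convex function $U(\theta):=\sum_i(|c_i-\theta|+r_i)^2$. Let $\hat r$ be the largest radius of an interval centered at $\hat\theta$, or $0$ if there is none. Let $J\ge0$ be the least integer with $2^J\ge\hat r$, and form the classes

$$I_0:=\{i:0<r_i\le1\},\quad I_j:=\{i:2^{j-1}<r_i\le2^j\}\ \ (1\le j\le J),\quad I_{J+1}:=\{i:r_i>2^J\}.$$

The indices *free* at a point $a$ are $F(a):=\{i: r_i>0,\ n|c_i-a|\le r_i\}$. A *candidate at $a$* is a vertex with $s_i=\operatorname{sgn}(c_i-a)$ outside $F(a)$ and

$$\operatorname{dis}_{F(a)\cap I_j}(s)\le2^{j+1}\qquad(j=1,\dots,J+1).\tag{1}$$

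Let $M(a)$ be the number of candidates at $a$.

> **Algorithm 1.**
> 1. Compute the pivot and the classes.
> 2. Sort the endpoints $c_i\pm r_i/n$.
> 3. For each endpoint $a$ in turn, enumerate the candidates at $a$.
> 4. Return the largest variance found.

Without condition (1), this is essentially the FGKLA algorithm. An arithmetic operation, a comparison, or rounding a radius up to a power of two counts as one step.

**Theorem 2.1 (properties of Algorithm 1).** *Algorithm 1 returns $\overline V$. It works in time*

$$T=O\Bigl(n\log n+\sum_a(1+|F(a)|)^3M(a)\Bigr),$$

*where the sum is over the endpoints.*

### 2.1. Idea of the algorithm

We use repeatedly the identity

$$nV(x)=\sum_i(x_i-z)^2-n(\mu[x]-z)^2\qquad(z\in\mathbb R).\tag{2}$$

In this subsection $x$ is a maximizing vertex with signs $s$ and mean $\mu$, and $\Sigma(S):=\sum_{i\in S}s_ir_i$.

**Lemma 2.2.** *Every index set $S$ satisfies $n\sum_{i\in S}s_ir_i(\mu-c_i)\le\Sigma(S)^2$. In particular, $s_i=\operatorname{sgn}(c_i-\mu)$ whenever $n|c_i-\mu|>r_i>0$.*

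*Proof.* By (2) with $z=\mu$, reversing the signs in $S$ increases $nV$ by $4\sum_Ss_ir_i(\mu-c_i)-4\Sigma(S)^2/n$. This cannot be positive. For the second claim take $S=\{i\}$. ∎

The second claim is the rule behind FGKLA. We get more from large sets $S$ whose signed radii nearly cancel.

**Lemma 2.3.** *If $\rho/2<r_i\le\rho$ for all $i\in I$, then $\operatorname{dis}_I(s)\le2\rho$.*

*Proof.* Let $\theta$ minimize the convex piecewise linear function $h(\theta):=\sum_{i\in I}r_i(s_i(\theta-c_i))^+$. Put

$$S_0:=\{i\in I:s_i(\theta-c_i)>0\},\qquad S_\pm:=\{i\in I:c_i=\theta,\ s_i=\pm1\}.$$

The one-sided derivatives of $h$ at $\theta$ are $\Sigma(S_0\cup S_-)\le0$ and $\Sigma(S_0\cup S_+)\ge0$. Pass from the first set to the second one index at a time. Each step raises $\Sigma$ by at most $\rho$, so we meet a value in $[-\rho,0]$ and a value in $[0,\rho]$. Hence some set $S$ on the way has $|\Sigma(S)|\le\rho$ and $(\mu-\theta)\Sigma(S)\ge0$.

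This set satisfies $h(\theta)=\sum_Ss_ir_i(\theta-c_i)$. By Lemma 2.2,

$$nh(\theta)\le nh(\theta)+n(\mu-\theta)\Sigma(S)\le\Sigma(S)^2\le\rho^2.$$

Divide by $\rho/2$. ∎

**Lemma 2.4.** *If $r_i>\hat r$ for all $i\in I$, then $\operatorname{dis}_I(s)\le\hat r/4$.*

*Proof.* Optimality of the pivot means that

$$\Bigl|\sum_{c_i\ne\hat\theta}\bigl(c_i-\hat\theta+r_i\operatorname{sgn}(c_i-\hat\theta)\bigr)\Bigr|\le\sum_{c_i=\hat\theta}r_i.\tag{3}$$

Give each interval with $c_i\ne\hat\theta$ its endpoint farther from $\hat\theta$. Switch the other signs from $-1$ to $+1$ one by one. By (3), we meet a vertex $x'$ with $n|\mu[x']-\hat\theta|\le\hat r$. By (2),

$$U(\hat\theta)-\hat r^2/n\le nV(x')\le nV(x)\le U(\hat\theta)-4\sum_ir_i\bigl(s_i(\hat\theta-c_i)\bigr)^+,$$

and the claim follows. ∎

*Proof of Theorem 2.1.* *Correctness.* Let $a$ be an endpoint nearest to $\mu$. A narrowed interval that misses $a$ misses the whole segment from $a$ to $\mu$. So Lemma 2.2 gives $s_i=\operatorname{sgn}(c_i-a)$ outside $F(a)$. Lemmas 2.3 and 2.4 give (1). Thus $x$ is a candidate at $a$.

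*Complexity.* The pivot is found by sorting the centers and taking prefix sums. During the sweep we maintain $F(a)$ and the sums of $x_i$ and $x_i^2$ over the other indices, at total cost $O(n)$.

At each $a$ we assign the free signs by backtracking, and discard a partial assignment once it violates (1) on the indices assigned so far. There are no dead ends, because an unassigned sign can always be chosen without increasing the disorder. The search tree has depth $|F(a)|$ and each node costs $O(1+|F(a)|^2)$. ∎

## 3. A probabilistic model without independence

**Assumption 3.1 (the probabilistic model).** The pairs $(c_i,r_i)$ are independent copies of a pair $(c,r)$ whose law does not depend on $n$.

- (A) The center $c$ has a density bounded by some $L$.
- (B) $\Pr[r>t]\le G(t)$ for $t\ge1$, where $G$ is positive and nonincreasing.

We write $\mathcal P(G)$ for the class of these laws.

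**Theorem 3.2.** *For every law in $\mathcal P(G)$, the time $T$ of Algorithm 1 satisfies the following.*

- *(a) $\mathsf ET\le C(n\log n+ne^{C\kappa_n})$, where $C$ depends only on $L$.*
- *(b) If $G(t)=\gamma t^{-d}$ with $d>1$, then for every $\epsilon>0$ there is $C$ such that $\Pr[T\le\exp(Cn^{1/(4d-4)})]\ge1-\epsilon$ for all large $n$.*

The lower bounds rest on the exponential form of the subset sum assumption studied by Impagliazzo and Naor [9].

**Hypothesis 3.3.** For every integer $A\geq1$ there is $\delta>0$ with the following property. Let $a_0,a_1,\dots,a_{Ab}$ be independent uniform residues modulo $2^b$. Every randomized algorithm running in time $2^{\delta b}$ finds $S\subseteq\{1,\dots,Ab\}$ with $\sum_{\ell\in S}a_\ell\equiv a_0$ with probability at most $2^{-\delta b}$, for all large $b$.

We need it for one absolute constant $A$. The known algorithms, such as Wagner's [15], are exponential for each fixed $A$. Recent subexponential algorithms for related problems require the density to tend to infinity [5].

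In the lower bounds, an algorithm is a randomized Turing machine, which may be tailored to the law. It receives the centers and radii truncated to $2n$ binary places. It is *correct* if it returns $\overline V$ for these data with error at most $2^{-n}$. Put

$$\tau(d):=\min\Bigl\{\frac1{2d+1},\frac1{4d-4}\Bigr\},$$

and call $G$ *light* if $G(t)\le e^{-\eta\sqrt t}$ for some $\eta>0$ and all large $t$.

**Theorem 3.4.** *Assume Hypothesis 3.3. In each case below there is a law in $\mathcal P(G)$, with $c$ uniform on $[0,1]$ and $r$ a function of $c$, for which the conclusion holds.*

- *(a) If $\log n=o(\kappa_n)$ and $\kappa_n=o(n^{1/3})$, no always correct algorithm has average time $e^{o(\kappa_n)}$.*
- *(b) If $G(t)=\gamma t^{-d}$ with $d>1$, no algorithm is correct within time $\exp(o(n^{\tau(d)}))$ with probability tending to one.*
- *(c) If $G$ is not light, no algorithm is correct within polynomial time with probability tending to one.*

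A light $G$ has $\kappa_n=O(\log n)$, and $G(t)=\gamma t^{-d}$ has $\kappa_n\asymp n^{1/(2d+1)}$. With Markov's inequality, the two theorems give the following.

**Corollary 3.5 (main result).** *Assume Hypothesis 3.3. Every law in $\mathcal P(G)$ admits polynomial average time if and only if $G$ is light. For $G(t)=\gamma t^{-d}$ with $d>1$, the best time guaranteed for all laws in $\mathcal P(G)$ is $\exp(\Theta(n^{1/(2d+1)}))$ on average, and $\exp(\Theta(n^{\tau(d)}))$ in the high-probability sense of Theorems 3.2(b) and 3.4(b).*

### 3.1. Proof of Theorem 3.2

For a fixed integer $K\ge0$, let $M^K(a)$ be the number of candidates when $J$ is replaced by $K$. Let $\widetilde M^K(a)$ be the same number with condition (1) dropped for the last class.

**Lemma 3.6.** *Let $a$ be the left or right endpoint of the $i_0$th narrowed interval. Let $\Lambda\ge1$ satisfy $n\Pr[n|c-z|\le r]\le\Lambda$ for all $z$. Then, with $C$ depending only on $L$,*

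$$\mathsf E\bigl[(1+|F(a)|)^3M^K(a)\bigr]\le(C\Lambda)^{K+4}\exp(C2^{K/2}).$$

*The same holds for $\widetilde M^K$ with an extra factor $\exp(2nG(2^K))$.*

*Proof.* Disorder does not increase on passing to a subset. So we may ignore the index $i_0$ at the cost of a factor $16$, and then treat $a$ as fixed. Write $F=F(a)$ and $F_j=F\cap I_j$. We have $(1+|F|)^3\le C\Lambda^3(1+1/\Lambda)^{|F|}$.

Let $j\ge1$ and $F_j\ne\emptyset$. Signs on $F_j$ obeying (1) are determined by an index $\iota_j\in F_j$ giving the optimal threshold, together with the set $S$ of indices where $s_i\ne\operatorname{sgn}(c_i-c_{\iota_j})$. This set satisfies $n\sum_S|c_i-c_{\iota_j}|\le2^{j+1}$. Put

$$\phi_i:=\exp\bigl(-2^{-j/2}n|c_i-c_{\iota_j}|\bigr)\qquad(i\in F_j).$$

Each such $S$ has $\prod_S\phi_i\ge\exp(-2\cdot2^{j/2})$. Hence there are at most $\exp(2\cdot2^{j/2})\prod_{F_j}(1+\phi_i)$ of them.

Set $\phi_i:=1$ on $F_0$, and $\phi_i:=0$ wherever it is still undefined. Multiplying over the classes gives

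$$(1+1/\Lambda)^{|F|}M^K\le e^{C2^{K/2}}\sum_{(\iota_j)}\mathbf 1[\text{all }\iota_j\in F]\prod_i\bigl(1+\mathbf 1[i\in F]/\Lambda+2\phi_i\bigr).$$

The sum runs over families of distinct indices labelled by a subset of $\{1,\dots,K+1\}$.

Fix a family and condition on its intervals. Their own factors are at most $4$. The other factors are independent. Since $\mathsf Ee^{-\lambda n|c-z|}\le2L/(\lambda n)$ and $\Pr[i\in F_0]\le2L/n$, each has mean at most

$$1+\frac1n\Bigl(1+4L+4L\sum_{j=1}^{K+1}2^{j/2}\Bigr).$$

So their product has mean at most $\exp(C2^{K/2})$. The probabilities $\Pr[\text{all }\iota_j\in F]$, weighted by $4$ per selected index, sum to at most $(1+4\Lambda)^{K+1}$. This proves the first bound.

For $\widetilde M^K$, select no index in the last class and put $\phi_i:=1$ there. This adds at most $2G(2^K)$ to each mean. ∎

*Proof of Theorem 3.2(a).* Take $K=\lceil\log_2\kappa_n^2\rceil$ and $\Lambda=2L\kappa_n^2+\kappa_n$. Whatever the value of $J$,

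$$M(a)\le\widetilde M^K(a)+\sum_{k\le K}M^k(a).$$

Since $nG(2^K)\le\kappa_n$, Lemma 3.6 shows that each of the $2n$ endpoints costs $e^{O(\kappa_n)}$ on average. ∎

For part (b) we show that the pivot rarely falls at the center of a wide interval.

**Lemma 3.7.** *If $\mathsf Er<\infty$, there is $C$, depending on the law, such that uniformly in $R\ge1$*

$$\Pr[\hat r>R]\le C\sqrt n\,\mathsf E[r\mathbf 1_{r>R}]+o(1).$$

*Proof.* Let $Q(X,h):=\sup_z\Pr[z\le X\le z+h]$. The Kolmogorov–Rogozin inequality [13] states that independent copies $X_1,\dots,X_N$ of $X$ satisfy

$$Q\Bigl(\sum_\ell X_\ell,h\Bigr)\le \frac{Ch}{\eta\sqrt{N(1-Q(X,\eta))}}\qquad(0<\eta\le h),$$

with an absolute constant $C$. Put $Y(\theta):=c-\theta+r\operatorname{sgn}(c-\theta)$. We first find $\eta\in(0,1)$ and a set $\Theta$ such that $\Pr[\hat\theta\in\Theta]\to1$ and $Q(Y(\theta),\eta)\le1-\eta$ on $\Theta$.

Suppose that $\mathsf E|c|<\infty$. Then $\mathsf EY(\theta)$ is continuous and strictly decreasing, with a root $\theta_0$, and $0<\Pr[c<\theta_0]<1$. Choose $\eta$ so that $c<\theta_0-2\eta$ and $c>\theta_0+2\eta$ each have probability at least $\eta$. The bound on $Q$ holds on $\Theta=[\theta_0-\eta,\theta_0+\eta]$. Since $U'(\theta)=-2\sum_iY_i(\theta)$, the law of large numbers at the two ends of $\Theta$ gives $\Pr[\hat\theta\in\Theta]\to1$.

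Suppose that $\mathsf E|c|=\infty$. Choose $u$ with $\Pr[|c|+r\le u]>0$. As $\mathsf Er<\infty$, also $\Pr[|c|-r>u+1]>0$. On these two events $|Y(\theta)+\theta|$ is at most $u$ and more than $u+1$, respectively. So $\Theta=\mathbb R$ works.

The centers are almost surely distinct. By (3), $\hat\theta=c_i$ then forces $|\sum_{\ell\ne i}Y_\ell(c_i)|\le r_i$. Given the $i$th interval, with $c_i\in\Theta$ and $r_i>R$, this has probability at most $Cr_i/\sqrt n$. Take expectations and sum over $i$. ∎

*Proof of Theorem 3.2(b).* Here $\mathsf E[r\mathbf 1_{r>R}]=O(R^{1-d})$. Let $R$ be a large constant times $n^{1/(2d-2)}$, and let $K=\lceil\log_2R\rceil$. By Lemma 3.7, $\Pr[J>K]\le\epsilon/2$ for large $n$. Lemma 3.6 with $\Lambda=n$ gives

$$\mathsf E[T\mathbf 1_{J\le K}]\le\exp\bigl(O(\log^2n+\sqrt R)\bigr).$$

Markov's inequality finishes the proof. ∎

**Remark 3.8.** Theorem 3.2 also holds for the truncated data of Theorem 3.4. Truncation does not increase radii and moves centers by at most $4^{-n}$, which affects only the constants in Lemma 3.6. In Lemma 3.7, the centers remain distinct with probability $1-o(1)$, and the sums of the $Y_\ell$ then change by less than $1$.

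## 4. Hard distributions: proof of Theorem 3.4

Throughout, $c$ is uniform on $[0,1]$ and $r=f(c)$. We show that a short arc of a hyperbola in the graph of $f$ turns the problem into subset sum, provided the optimal mean is at the pole of the hyperbola. We then arrange for this to happen often enough, first for one sample size and then for infinitely many.

### 4.1. Windows

Let $m$ be a large integer and $R:=64m^2$. The *window with pole $z$* consists of the centers with $R/4\le n(c-z)\le R/4+m$, equipped with the radii

$$r=\frac{R^2}{4n(c-z)}.\tag{4}$$

These radii fill an interval that ends at $R$ and has length between $3m$ and $4m$. Given that $c$ is in the window, $r$ has the monotone density $R^2/(4mr^2)$, which lies between $1/(4m)$ and $1/(3m)$.

Call the window *isolated* in a sample if it holds at most $2m$ centers and every other interval with $r_i>0$ satisfies $n|c_i-z|>r_i+R$. Let $\mathcal X$ be the set of vertices with $s_i=\operatorname{sgn}(c_i-z)$ outside the window. Define

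$$B(x):=\sum_i(x_i-z),\qquad B_*:=\min_{x\in\mathcal X}|B(x)|.$$

If $x\in\mathcal X$ has $k(x)$ plus signs in the window, then (2) and (4) give

$$n^2V(x)=C_0+R^2k(x)-B(x)^2,\tag{5}$$

where $C_0$ is the value of $n\sum_i(x_i-z)^2$ at the vertex of $\mathcal X$ with $k(x)=0$.

**Lemma 4.1.** *If the window is isolated and $B_*\le1$, then every maximizing vertex $x$ lies in $\mathcal X$ and has $|B(x)|=B_*$.*

*Proof.* Let $x^0\in\mathcal X$ attain $B_*$, and put $\theta=z+R/(4n)$. Outside the window, $x_i^0$ is the endpoint farther from $\theta$. Inside it, reversing a sign changes $n(x_i-\theta)^2$ by at most $4Rm$. So $V(x)\ge V(x^0)$ and (2) imply

$$n^2(\mu[x]-\theta)^2\le(R/4+1)^2+8Rm^2\le R^2/4.$$

Thus $n|\mu[x]-z|<R$, and Lemma 2.2 gives $x\in\mathcal X$.

Suppose that $\Delta:=k(x)-k(x^0)\ne0$. All radii in the window are within $4m$ of $R$, so

$$|B(x)|\ge2R|\Delta|-16m^2-1\ge\tfrac32R|\Delta|.$$

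By (5), $n^2(V(x)-V(x^0))\le R^2\Delta-\frac94R^2\Delta^2+1<0$, a contradiction. Hence $\Delta=0$, and (5) gives $|B(x)|=B_*$. ∎

In this situation $B_*$ can be read off from $\overline V$, because $k(x)$ is the integer nearest to $(n^2\overline V-C_0)/R^2$.

Next we use Lueker's theorem [10], in the form of [4, Theorem 1]. There is a constant $C$ such that, for $0<\epsilon<1/3$ and at least $C\log(1/\epsilon)$ independent uniform variables on $[-1,1]$, with probability at least $1-\epsilon$ every point of $[-1,1]$ is within $\epsilon$ of a subset sum.

**Lemma 4.2.** *There is an absolute constant $\beta\in(0,1)$ with the following property. Draw $N\in[m/2,2m]$ independent radii from a window. With probability $1-o(1)$ as $m\to\infty$, there are at least $\beta m$ disjoint intervals of length at least $\beta m^2$, all of whose points are within $2^{-\beta m}$ of a signed sum $\sum_is_ir_i$.*

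*Proof.* Form $\lfloor N/4\rfloor$ pairs, and give opposite signs to the members of each pair. The difference within a pair has density at least $1/(16m)$ on $[-2m,2m]$. Its law is therefore a mixture in which the uniform law on $[-2m,2m]$ has weight $1/4$. With high probability, $\Omega(m)$ differences come from this component. By Lueker's theorem, the signed sums of the pairs then approximate every point of some interval of length $8m$ to within $2^{-\Omega(m)}$, with high probability.

Let $N'\ge N/2$ be the number of unpaired radii. With high probability, at least $N'/5$ of them are within $m$ of the bottom of their range, and at least $N'/5$ are within $m$ of the top. These two groups are at least $m$ apart.

Fix an integer $k\in[N'/5,4N'/5]$. Move $k$ plus signs, one at a time, from the $k$ smallest unpaired radii to the $k$ largest. Each move changes the signed sum by at most $8m$, and the total increase is at least $2m\lfloor N'/5\rfloor$. Together with the pairs, we thus approximate all points of an interval of length $\Omega(m^2)$.

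This interval lies within $R/8+1$ of $(2k-N')R$. So different $k$ give disjoint intervals. ∎

### 4.2. Steering the mean to a pole

For bounded $f\ge0$, the *balance point* is the unique root $\theta$ of

$$\int_0^1\bigl(c-\theta+f(c)\operatorname{sgn}(c-\theta)\bigr)\,dc=0.$$

The left side decreases with slope at most $-1$. So a change of $f$ moves $\theta$ by at most the $L^1$ norm of the change.

Fix a bounded $f$ that vanishes near its balance point $\theta\in(0,1)$, and put $\sigma^2:=\int_0^1(1+f)^2$. Consider triples $(n,m,g)$ of positive integers with $n\to\infty$ and

$$\log n=o(m),\qquad gm^3=o(n).\tag{6}$$

Put $n_0:=\lfloor n\theta\rfloor$ and $H:=\lceil10\sigma\sqrt n\rceil+6gmR+1=o(n)$. For $y\in\{0,\dots,4H\}$, obtain $f^y$ from $f$ by two changes:

- insert $g$ windows, with poles $z_w:=(n_0+H+4wR)/n$ for $w=1,\dots,g$;
- give the radius $y/(4H)$ to the centers in the *ballast* $[(n_0+3H)/n,\,(n_0+7H)/n]$.

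For large $n$, all of this takes place in the neighborhood of $\theta$ where $f=0$. Moreover, a window holding at most $2m$ centers is then isolated. Indeed, $n|c-z_w|$ exceeds $2R$ on the other windows, is at least $H$ on the ballast, and is $\Omega(n)$ where $f>0$.

Let $\mathcal E_w$ be the event that window $w$ is isolated and has $B_*\le2^{-\beta m}$.

**Lemma 4.3.** *There is an absolute constant $\beta'>0$ such that, for large $n$, some $y$ gives*

$$p:=\Pr\Bigl[\bigcup_w\mathcal E_w\Bigr]\ge\frac{\beta'gm^3}{\sigma\sqrt n+gm^3}.$$

*Proof.* Use the same centers for all $y$, and fix $w$. By Chebyshev's inequality and Lemma 4.2, the following hold together with probability at least $1/2$:

- $|\sum_i(c_i-\theta+f(c_i)\operatorname{sgn}(c_i-\theta))|\le10\sigma\sqrt n$;
- the windows hold at most $2gm$ centers in total, and the ballast holds $N_0\in[2H,8H]$ centers;
- window $w$ holds between $m/2$ and $2m$ centers, and its radii satisfy the conclusion of Lemma 4.2.

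Let $W$ be the set of indices in window $w$. For $x$ in the corresponding set $\mathcal X$,

$$B(x)=\sum_{i\in W}s_ir_i-v_y,\qquad v_y:=H-\xi-\frac{yN_0}{4H}.$$

Here $\xi$ consists of the sum in the first item, the term $n\theta-n_0-4wR$, and the signed radii of the other windows. It depends on neither $x$ nor $y$, and

$$|\xi|+\sum_{W}r_i\le10\sigma\sqrt n+1+4gR+2gmR\le H-1.$$

As $y$ increases, $v_y$ therefore descends from at least $\sum_Wr_i+1$ to at most $-\sum_Wr_i-1$, in steps of at most $2$. It crosses all the intervals of Lemma 4.2. So $\mathcal E_w$ holds for $\Omega(m^3)$ values of $y$.

For fixed $y$ the events $\mathcal E_w$ are disjoint, since on $\mathcal E_w$ every maximizing vertex has its mean within $1/n$ of $z_w$ by Lemma 4.1. Hence the probabilities of their union, summed over $y$, total $\Omega(gm^3)$. Divide by $4H+1$. ∎

In particular, $p\ge1/n$ for large $n$.

### 4.3. The reduction from subset sum

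**Lemma 4.4.** *Let $y$ be as in Lemma 4.3. Suppose that $f^y=0$ on $[0,1/4]$, and that $f^y$ is given as a list of $n^{O(1)}$ bits specifying rational constants and hyperbolas on rational intervals. Suppose that an algorithm is correct within time $T$ on samples from $f^y$, except with probability $p/3$. Put $b:=\lfloor\beta m/2\rfloor$. For large $n$, random subset sum with $2m$ numbers modulo $q:=2^b$ can then be solved in time $Tn^{O(1)}$ with probability at least $n^{-3}$.*

*Proof.* We describe the reduction with real numbers. Drawing $n^2$ bits of each uniform variable reproduces its outcome except with probability $2^{-\Omega(m)}$. By (6), such errors are smaller than every power of $1/n$. All radii are at most $n$, so truncating the input changes $\overline V$ by less than $2^{-n}$.

*Step 1: two values reveal a maximizer.* In each window with at most $2m$ centers, number the intervals $\ell=1,2,\dots$ in the order of their indices. Increase the $\ell$th radius by $2^{\ell-9m}$ and move its center so as to preserve (4).

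The radii in a window have a monotone density bounded by $1$. So the perturbed sample is within total variation distance $n2^{-7m}$ of a true sample, and a center leaves its window with at most this probability. Each number $B(x)$ changes by at most $2n2^{-7m}$.

For each such window consider the numbers $B(x)-B(x')$ with $x\ne x'$ in $\mathcal X$, and $B(x)+B(x')$ with $x,x'\in\mathcal X$. There are $O(2^{4m})$ of them. Condition on which indices fall in each window and in $[0,1/4]$. The latter set is nonempty except with probability $(3/4)^n$; let $c_\circ$ be the center of its first member.

Each difference has a bounded density, since it is a nonempty signed sum of doubled independent radii. Each sum has a bounded density, since it contains the independent term $2c_\circ$. So, except with probability $O(g2^{-2m})$, all these numbers exceed $2^{-6m}$ in absolute value. The minimizer $x$ of $|B|$ is then unique, and the perturbation changes neither its signs nor the sign of $B(x)$.

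Run the algorithm on both samples. Suppose that $\mathcal E_w$ holds and both answers are correct. Lemma 4.1 gives the old and new minima $B_*$ and $B_*'$ with error $O(n2^{-n/2})=o(2^{-9m})$. Moreover,

$$\pm(B'_*-B_*)=\zeta+\sum_\ell s_\ell2^{\ell-9m},$$

where $\zeta$ is the known effect of moving the centers and of changing the radii in the other windows. Each choice of $\pm$ determines at most one sign vector, and we keep the one with smaller $|B|$.

Altogether, with probability at least $p-2p/3-2^{-\Omega(m)}\ge p/4$, this procedure succeeds for some $w$. For a uniformly chosen $w$, it thus finds $x\in\mathcal X$ with $|B(x)|\le2^{-\beta m}\le q^{-2}$ with probability at least $p/(4g)$.

*Step 2: hiding the instance in low-order digits.* Let $a_0,\dots,a_{2m}\in\{0,\dots,q-1\}$ be the random instance. Draw a sample, a uniform window $w$, uniform $\xi_0,\dots,\xi_{2m}\in[0,1)$, and a uniform $h\in\{-1,\dots,2m\}$.

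If window $w$ holds at most $2m$ centers, replace its $\ell$th radius $r_\ell$ by

$$\frac{\lfloor qr_\ell\rfloor}q+\frac{a_\ell+\xi_\ell}{q^2},$$

again preserving (4). This averages the density of each radius over cells of length $1/q$, so it changes the law of the sample by $O(m/q)$ in total variation.

Let $B_0$ be the value of $B$ when all signs in window $w$ are negative. Divide $[0,1/4)$ into cells of length $2/q$. Move $c_\circ$ to the unique point of its cell at which

$$q^2B_0/2\equiv-(a_0+h+\xi_0)\pmod q.$$

The right side is uniform modulo $q$ and independent of the sample built so far. Hence this move preserves the law. Also $(a_0+h)\bmod q$ is independent of $h$. So $h$ is independent of the final sample, of $w$ and of the $\xi_\ell$, taken jointly.

Apply Step 1. Suppose that it succeeds, and let $S$ be the set of plus signs in window $w$. Since $B(x)=B_0+2\sum_Sr_\ell$,

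$$\sum_{\ell\in S}a_\ell\equiv a_0+h-h'\pmod q,\qquad h':=\sum_{\ell\in S}\xi_\ell-\xi_0-q^2B(x)/2.$$

The congruence shows that $h'$ is an integer, and $|B(x)|\le q^{-2}$ puts it in $\{-1,\dots,2m\}$. By independence, $h=h'$ with conditional probability $1/(2m+2)$, and then $S$ is a solution. The total success probability is at least

$$\frac{p/(4g)-2^{-\Omega(m)}}{2m+2}\ge n^{-3}.\qquad∎$$

### 4.4. One distribution for infinitely many sample sizes

**Proposition 4.5.** *Assume Hypothesis 3.3. Take a sequence of triples $(n,m,g)$ satisfying (6) and*

$$2gm\le nG(64m^2).\tag{7}$$

*There is $f$ such that the law of $(c,f(c))$ belongs to $\mathcal P(G)$ and the following hold along the sequence.*

- *(i) No always correct algorithm has average time $e^{o(m)}$.*
- *(ii) Suppose that $gm^3/\sqrt n\to\infty$, or that $gm^3\ge\sqrt n$ and $\int_1^\infty tG(t)\,dt<\infty$. Then no algorithm is correct within time $e^{o(m)}$ with probability tending to one.*

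*Proof.* We construct $f_0=0,f_1,f_2,\dots$. Each consists of finitely many constants and hyperbolas with rational data, vanishes on $[0,1/4]$, and has integral below $1/8$. Its balance point therefore lies in $(3/8,5/8)$.

At stage $j$ we first set $f_{j-1}$ to zero on an arbitrarily short interval, so that the result vanishes near its own balance point. To see that this is possible, note that on each side of the old balance point $\theta$ the function is locally either zero or bounded away from zero.

- If it is zero on both sides, do nothing.
- If it is positive on both sides, erase short pieces adjacent to $\theta$ with equal integrals. This keeps $\theta$ fixed.
- If it is positive on one side only, erase a short piece on that side. The balance point moves slightly into the other side.

By continuity, the ends of the erased interval can be made rational.

Now apply Lemma 4.3 with a triple $(n_j,m_j,g_j)$ far along the sequence. Call the resulting function $f_j$ and the probability $p_j$. We can ensure all of the following, where comparisons with the previous triple apply for $j\ge2$:

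- $\int f_j<1/8$, $n_j>n_{j-1}$ and $m_j>m_{j-1}$;
- $f_j$ and $f_{j-1}$ differ on a set of measure at most $2^{-n_{j-1}}$;
- the total window length $\lambda_j:=g_jm_j/n_j$ is at most $\lambda_{j-1}/2$;
- the function to which the lemma is applied has a description of at most $\log n_j$ bits.

Almost everywhere, $f_j$ is eventually constant in $j$. Let $f$ be the limit. Samples of size $n_j$ from $f$ and from $f_j$ differ with probability at most $2n_j2^{-n_j}$.

Radii above $1$ occur only in windows. Given $t\ge1$, let $j$ be the first stage with $64m_j^2>t$. By (7),

$$\Pr[f(c)>t]\le2\lambda_j\le G(64m_j^2)\le G(t).$$

So the law belongs to $\mathcal P(G)$. The same tail bound holds for every function in the construction.

Suppose that (i) fails. Stop the algorithm after $4n_j$ times its average time. On samples from $f_j$ it then fails with probability at most $p_j/3$ for large $j$, because $p_j\ge1/n_j$.

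In (ii) we can keep $p_j$ bounded below. Under the first condition, choose $n_j$ so large that $g_jm_j^3\ge\sigma\sqrt{n_j}$. Under the second, the tail bound keeps $\sigma$ bounded over all stages. So an algorithm violating (ii) also fails with probability at most $p_j/3$ for large $j$.

In both cases Lemma 4.4 solves random subset sum for infinitely many $b$, in time $2^{o(b)}$ and with probability $2^{-o(b)}$. It uses $2m_j\le\lceil5/\beta\rceil b$ numbers. The reduction needs the triple, the logarithm of the time limit, and $f_j$, which is specified by the earlier function and by $n_0,H,y$. These take $O(\log n_j)=o(b)$ bits, so the reduction can guess them at the cost of a further factor $2^{-o(b)}$. This contradicts Hypothesis 3.3. ∎

*Proof of Theorem 3.4.* It remains to choose the triples.

(a) Take $g=1$ and $m=\lfloor(\kappa_n-1)/8\rfloor$. Minimality of $\kappa_n$ gives $nG(64m^2)>\kappa_n-1\ge2m$, which is (7). Apply (i).

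(b) For $d<5/2$ the same triples have $m^3/\sqrt n\to\infty$, so (ii) applies. For $d\ge5/2$ take $m=\lfloor\epsilon n^{1/(4d-4)}\rfloor$ and $g=\lceil\sqrt n/m^3\rceil$, with a small constant $\epsilon>0$. Then $\sqrt n\le gm^3\le2\sqrt n$, and

$$\frac{2gm}n\le\frac4{m^2\sqrt n}\le\gamma(64m^2)^{-d}.$$

Since $\int_1^\infty t^{1-d}\,dt<\infty$, (ii) applies again.

(c) As $G$ is not light, $u:=\min\{1,G(64m^2)\}$ is $e^{-o(m)}$ along some sequence $m\to\infty$. Take $n=\lceil(m/u)^7\rceil$ and $g=\lceil\sqrt n\rceil$. Then $\log n=o(m)$, $gm^3\le2n^{13/14}$, and $2gm/n\le4m/\sqrt n\le u$. Also $gm^3/\sqrt n\to\infty$. Every polynomial in $n$ is $e^{o(m)}$, so (ii) gives the claim. ∎

## 5. Concluding remarks and comments

### 5.1. Moments cannot replace independence

The extremal example of [12] has $c$ uniform on $(0,1)$ and $r=c^{-1+\varepsilon}$. Its average clique number is at least $n^{(1-\varepsilon)/(2-\varepsilon)}$. Theorem 3.2 solves it in average time $\exp(O(n^{(1-\varepsilon)/(3-\varepsilon)}))$.

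More generally, the other two assumptions of [12] alone guarantee average time $\exp(o(n^{1/3}))$. Under Hypothesis 3.3, the exponent $1/3$ cannot be lowered. Further moments reduce the exponent but never secure polynomial time. The hard law for $G(t)=\exp(-t^{0.49})$ has uniform centers and all moments finite. If its two marginals are coupled independently instead, the problem takes almost linear average time by [12].

### 5.2. Scope of the lower bounds

The upper bounds are unconditional. The lower bounds depend on Hypothesis 3.3 and are witnessed by infinitely many sample sizes, not necessarily by all large ones. They also concern exact or exponentially accurate computation, since the vertex $x'$ in the proof of Lemma 2.4 is always within $\hat r^2/n^2$ of the optimum. We do not know whether the same bounds follow from a worst-case assumption such as the Exponential Time Hypothesis [11].
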